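# Locating Outliers in Noisy Low-Rank Matrices: Noise Thresholds and Measurement Complexity

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the exact identification of up to $k$ outlier columns of a noisy rank-$r$ matrix with $n$ columns from adaptive linear measurements. Let $\rho$ be the distance of the outliers from the inlier subspace, in units of the per-column noise level. The guarantee of Li and Haupt needs $\rho\gtrsim\kappa\sqrt{\mu rn}$, where $\kappa$ is the condition number and $\mu$ the coherence, and spends order $n\log n$ measurements. Under a weaker form of their angular assumption, we give a polynomial-time method that works at every fixed $\rho>2$ with $O(r^2+k\log\log n+(n/\rho^2)\log n+\log^6n)$ measurements. Without the angular assumption, we find the exact identifiability threshold, about $2\sqrt{\mu r}$, and show that the noise-dependent cost rises by a factor $r$. Both noise-dependent costs are matched up to constants, under mild conditions, by lower bounds against all adaptive procedures.

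## I. INTRODUCTION

Consider a data matrix $M\in\mathbb R^{n_1\times n}$ of the form

$$M=L+C+N. \tag{1}$$

Here $L$ has rank $r$, the matrix $C$ has at most $k$ nonzero columns, and each column of the noise $N$ has norm at most $\eta$. The task is to find the nonzero columns of $C$, the outliers, from few scalar linear measurements of $M$. Such problems arise in network monitoring and visual saliency, where the anomalous columns are the objects of interest and the full matrix is costly to acquire.

Li and Haupt [1] proposed a two-step method, RACOS-N, for this task. Their main theorem, [1, Theorem II.1], requires the outliers to exceed the noise by a factor that grows with $\sqrt n$ and with the condition number of $L$. The method also measures every column individually. We ask how much separation is really needed, and how many measurements a given separation costs.

### A. Overview of Our Contribution

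Suppose each outlier $C_j$ is at distance at least $\max\{\rho\eta,\tau\|C_j\|\}$ from the column space of $L$. Suppose also that $\sigma_r(L)\ge\sigma$ and that every column of $L$ has leverage at most $\ell$. For a failure probability $\delta$, put

$$\theta=k\ell,\qquad \nu=\sqrt{n\ell},\qquad \Lambda=\log(n/\delta).$$

In terms of the usual coherence parameter, $\nu\approx\sqrt{\mu r}$. The problem has two regimes, according to the size of $\tau\sigma/(\sqrt n\,\eta)$.

- **When this ratio exceeds a large constant,** any fixed $\rho>2$ suffices, and the noise costs order $(n/\rho^2)\Lambda$ measurements.
- **When this ratio is below a small constant** (and $\tau\le1/3$), the outliers are identifiable if and only if $\theta<1$ and $\rho>2+2\sqrt{\ell(n-k)/(1-\theta)}$. The noise now costs order $(rn/\rho^2)\Lambda$ measurements.

One algorithm handles both regimes. It tolerates any fixed $\theta<1$, and its guarantees do not involve the condition number.

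### B. Algorithm for Noisy Observations

We keep the two-step plan and the row sketch of [1], [2], but replace both steps.

Step 1 compresses a random sample of columns into an $m\times p$ matrix, with $m,p=O(r+\Lambda)$. It then repeatedly finds and deletes sampled columns of large ridge leverage. No inlier is deleted. Outliers may survive, but only when their total residual energy is comparable to that of the noise.

Step 2 uses the cleaned sketch to build a linear map $R$ under which outliers are long and inliers have small total energy. It then searches for the long columns.

Algorithm 1 gives the details, in units where $\eta=1$. For a slack $\varepsilon\in(0,1)$ and a large absolute constant $c_0$, set

$$\xi=\frac{\varepsilon^2}{240},\quad K=\frac{c_0}{\xi^2},\quad m=\lceil K(r+\Lambda)\rceil,\quad p=\lceil Km\rceil,\quad \gamma=\min\{1,K\ell\log(r/\delta)\},$$

$$d_0=\frac{1+\theta+2\nu}{1-\theta},\qquad q=d_0-1-\nu,\qquad \lambda=\frac{q(1+\nu)}{\ell},\qquad s_0=\frac{\ell d_0}{q}.$$

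Conditions (s1) and (s2) are stated in Section II. The routines Norm, Screen and Search are specified in Lemma III.2.

**Algorithm 1: Outlier sensing by ridge-leverage deletion**

**Initialize.** Draw $\Phi\in\mathbb R^{m\times n_1}$ with i.i.d. $\mathcal N(0,(1-\xi/2)^2/m)$ entries and $G\in\mathbb R^{n\times p}$ with i.i.d. $\mathcal N(0,1/p)$ entries. Put each $j\in[n]$ in $S$ independently with probability $\gamma$. Write $X=\Phi M$; this matrix is not measured in full.

**Step 1.** Set $A=S$ and measure $Y_A=\gamma^{-1/2}\sum_{j\in A}X_jG_{j,:}$. Repeat the following until a pass deletes nothing.

1. Set $W=(Y_AY_A^T+\lambda I)^{-1/2}$.
2. Set $J=\mathrm{Screen}\big((WX_j)_{j\in A};\ \sqrt{s_0},\ 2\gamma m/\ell,\ 0\big)$.
3. Delete from $A$ each $j\in J$ with
$$\mathrm{Norm}(WX_j)^2>(1+20\xi)s_0. \tag{2}$$
Measure each deleted $X_j$ and subtract its contribution from $Y_A$.

**Step 2.**

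1. Under (s1), let $R$ project onto the orthogonal complement of the top $r$ left singular vectors of $Y_A$, and set $t=\rho/3$, $E=729n/(\varepsilon\rho)^2$. Under (s2), set $R=W$, $t^2=\varepsilon\rho^2/(40n)$, $E=240rn/(\varepsilon\rho^2)$.
2. Set $(\mathcal I_0,J)=\mathrm{Search}\big((RX_j)_{j\in[n]};\ t,E,k\big)$.
3. Test each $j\in J$. Under (s2) use (2). Under (s1) use
$$\mathrm{Norm}(RX_j)>1+\xi+2\xi\tau\,\mathrm{Norm}(X_j). \tag{3}$$

**Output** $\mathcal I_0$ together with the indices that satisfy the test.

### C. Comparison with Existing Works

Table I compares our guarantees with [1]. It omits constants, which in our rows depend on $\varepsilon$, and writes $T_0=(r+\Lambda^3)^2+k\log\log n$.

TABLE I. Sufficient conditions and costs for exact identification

| | $\theta$ at most | $\tau\sigma/(\sqrt n\eta)$ at least | $\rho$ at least | Measurements |
|---|---|---|---|---|
| RACOS-N [1] | about $1/3000$ | $\nu\sqrt{\log(r/\delta)}$ | $\kappa\nu\sqrt{n\log(r/\delta)}$ | $\nu^2(r+\Lambda)\log(r/\delta)+n\Lambda$ |
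| Here, (s1) | $1-\varepsilon$ | constant | $2(1+\varepsilon)$ | $T_0+n\Lambda/\rho^2$ |
| Here, (s2) | $1-\varepsilon$ | no condition | $2(1+\varepsilon)\frac{1+\nu}{1-\theta}$ | $T_0+rn\Lambda/\rho^2$ |

Without noise, about $\mu r^2+k$ measurements suffice up to logarithms [2], [3], and Rahmani and Atia [4] recover the subspace from about $\mu r^2$. With noise, we know of no published guarantee for exact identification in model (1) that uses $o(n)$ measurements.

Methods that read all of $M$ include Outlier Pursuit [5] and the thresholding method of Cherapanamjeri, Jain and Netrapalli [6]. The latter allows $\theta\le1/128$ and bounds the residual of $L$ off its estimated subspace by about $60\sqrt r\|N\|_F$. Step 1 borrows from [6] the idea that incoherence makes high-leverage columns safe to delete. Our residual bound (13) has no factor $\sqrt r$, although it uses the columnwise noise bound. More recent results on subspace recovery [7]–[9] assume well-spread inliers and observe whole columns.

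Ridge leverage scores come from randomized linear algebra [10], and sketched leverage scores were used for anomaly detection in [11]. Screen is a variant of block CountSketch [12], [13], and Search follows Indyk, Price and Woodruff [14].

For Gaussian noise, lower bounds on adaptive sensing are well known [15], [16], and we use a symmetry argument of Castro [16]. Our factor-$r$ bound needs bounded entries, since Gaussian ones would lose a logarithm. We prove it by a change of variables along the fibers of the measurement map, using the reweighting lemma of Cohen et al. [17].

### D. Notation

For a matrix $X$, we write $X_j$ for its $j$th column and $X_A$ for its columns in $A$. The norm $\|\cdot\|$ is Euclidean or spectral. The column space of $L$ is $\mathcal L$, and $V\in\mathbb R^{n\times r}$ holds its right singular vectors. As an exception, $V_A$ denotes the *rows* of $V$ in $A$.

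A measurement is an exactly observed linear functional of $M$. A procedure may be randomized, and may choose each measurement as a Borel function of its seed and earlier answers. Throughout, $n\ge16$ and $0<\delta\le1/16$.

## II. MAIN RESULTS

We first fix the model, then give the recovery guarantees, and finally their converses.

### A. Preliminary Assumptions

**Definition II.1** (Model class). *Fix integers $r,k\ge1$ and numbers $\ell\in(0,1]$, $\eta,\rho>0$, $\tau\in[0,1]$, $\sigma\ge0$. The class $\mathcal M$ consists of the decompositions (1) such that*

- **(m1)** $\operatorname{rank}L=r$, $\sigma_r(L)\ge\sigma$, and $\|V^Te_j\|^2\le\ell$ for all $j$;
- **(m2)** the set $\mathcal I$ of nonzero columns of $C$ has size at most $k$, and $L_j=0$ for $j\in\mathcal I$;
- **(m3)** $\|N_j\|\le\eta$ for all $j$;
- **(m4)** $\operatorname{dist}(C_j,\mathcal L)\ge\max\{\rho\eta,\tau\|C_j\|\}$ for $j\in\mathcal I$.

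The parameters are known to the procedure. Noise and outliers are otherwise arbitrary. Since the leverages sum to $r$, we have $\nu\ge\sqrt r\ge1$.

### B. Guarantees for Noisy Observations

*1) Structural Assumptions:* We need only one of the following.

- **(s1)** $\rho\ge2(1+\varepsilon)$ and $\tau\sigma\ge2160\,\varepsilon^{-3}\sqrt n\,\eta$.
- **(s2)** $\rho\ge2(1+\varepsilon)(1+\nu)/(1-\theta)$.

Condition (s2) permits $\tau=\sigma=0$.

*2) Generic Recovery Guarantees:*

**Theorem II.1** (Accurate recovery). *Let $\varepsilon\in(0,1)$ and $\theta\le1-\varepsilon$, and assume (s1) or (s2). For every member of $\mathcal M$, with probability at least $1-\delta$, Algorithm 1 runs in polynomial time and*

- **(C1)** *its output is exactly $\mathcal I$;*
- **(C2)** *its number of measurements is*
$$O_\varepsilon\Big((r+\Lambda^3)^2+k\log\log n+\frac{\chi\,n}{\rho^2}\Lambda\Big),\qquad \chi=\begin{cases}1&\text{under (s1)},\\ r&\text{under (s2)}.\end{cases} \tag{4}$$

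The hypotheses of [1, Theorem II.1] are a special case. In the notation there, take $\ell=\mu_{\mathbf V}r/n_{\mathbf L}$, $\tau=\tau_1$, $\rho=\tau_1\tau_2$ and $\sigma=\sigma_r(L)$. Conditions (5), (6), (9) and (n1) of that paper give

$$\theta\le1/3000,\qquad \tau\sigma\ge10^5\sqrt n\,\eta,\qquad \rho\ge1200\,\kappa\nu\sqrt n. \tag{5}$$

So (s1) holds with $\varepsilon=1/2$, and the last term of (4) is $O(\Lambda)$, in place of the $n\Lambda$ of [1].

Algorithm 1 uses more rounds of adaptivity than RACOS-N. The next statement, which also applies under (5), needs only two.

**Corollary II.1.** *If $\theta\le1-\varepsilon$, (s1) holds and $\rho\ge540\nu/\varepsilon$, then $\mathcal I$ can be found with probability at least $1-\delta$ in two rounds, using $O_\varepsilon\big(\nu^2(r+\Lambda)\log(r/\delta)+(k+n/\rho^2)\Lambda\big)$ measurements.*

*3) Observations with Random Noise:* If $N$ has i.i.d. $\mathcal N(0,\varsigma^2)$ entries, Gaussian concentration gives (m3) with $\eta=\varsigma(\sqrt{n_1}+\sqrt{2\Lambda})$, except with probability $\delta$. Both statements then hold with probability at least $1-2\delta$.

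### C. Fundamental Limits

**Theorem II.2** (Exact identifiability threshold). *Suppose $n_1>r$, $k<n$, $\ell\ge(r+1)/(n-k)$, $\tau\le1/2$ and $\tau\sigma\le\sqrt{n-k}\,\eta$. Then $M$ determines $\mathcal I$ throughout $\mathcal M$ if and only if*

$$\theta<1\quad\text{and}\quad\rho>\rho^*:=2+2\sqrt{\frac{\ell(n-k)}{1-\theta}}.$$

Since $\rho^*\ge2(1+\nu)$, condition (s2) is within a factor $(1+\varepsilon)/(1-\theta)$ of the threshold. The theorem also shows that the order $\sqrt n\,\eta$ in (s1) cannot be lowered.

**Theorem II.3** (Measurement lower bounds). *There are absolute constants $c,K_0>0$ with the following property. Suppose $n\ge K_0\Lambda$, $n_1\ge r+\Lambda^4$, $\ell\ge K_0r/n$, $\theta<1$ and $\rho\ge2$. If a procedure takes at most $T$ measurements and returns $\mathcal I$ with probability at least $1-\delta$ on every member of $\mathcal M$, then*

$$T\ge c\Big(k+\frac n{\rho^2}\log\frac k\delta\Big). \tag{6}$$

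*If moreover $\tau\le1/3$ and $\tau\sigma\le c\sqrt n\,\eta$, then*

$$T\ge c\,\frac{rn}{\rho^2}\min\Big\{\log\frac1\delta,\ \frac{\rho}{\log n}\Big\}. \tag{7}$$

Take $\delta\le1/n$. Then (6) shows that the last term of (4) is optimal up to a constant under (s1). When $\tau\sigma$ is small and $\rho\ge\Lambda^2$, (7) shows the same under (s2).

## III. PROOF OF MAIN RESULTS

Theorem II.1 follows from four lemmas. Their proofs, and those of Theorems II.2 and II.3, are in the Appendix. From now on we rescale so that $\eta=1$. Put

$$\tilde L=\Phi L,\quad \tilde N=\Phi N,\quad \tilde{\mathcal L}=\Phi\mathcal L,\quad d_j=\operatorname{dist}(X_j,\tilde{\mathcal L}),\quad B=S\setminus\mathcal I.$$

Call $A$ *admissible* if $B\subseteq A\subseteq S$. For such $A$ let

$$\Gamma_A=\gamma^{-1}X_AX_A^T,\qquad W_A=(Y_AY_A^T+\lambda I)^{-1/2}.$$

The first lemma lists what the sketches preserve.

**Lemma III.1.** *With probability at least $1-\delta/2$, the following hold.*

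- **(a1)** *$\tilde L$ has rank $r$ and $\sigma_r(\tilde L)\ge(1-\xi)\sigma$. For all $j$, we have $\|\tilde N_j\|\le1$, $\|\Phi C_j\|\le\|C_j\|$ and $\operatorname{dist}(\Phi C_j,\tilde{\mathcal L})\ge(1-\xi)\operatorname{dist}(C_j,\mathcal L)$.*
- **(a2)** *$|S|\le(1+\xi)\gamma n$, $\ |S\cap\mathcal I|\le(\theta+\xi)\gamma/\ell$, and $V_B^TV_B\succeq(1-\xi)\gamma I$.*
- **(a3)** *$(1-\xi)\Gamma_A\preceq Y_AY_A^T\preceq(1+\xi)\Gamma_A$ for every admissible $A$.*

The second supplies the sensing routines. They act on at most $n$ vectors $x_j$ through linear measurements and use fresh randomness in each call.

**Lemma III.2.** *There are polynomial-time routines with the following guarantees, each failing with probability at most $(\delta/n)^4$.*

1. *$\mathrm{Norm}(x)$ returns a value in $(1\pm\xi)\|x\|$ using $O(\Lambda/\xi^2)$ measurements.*
2. *Suppose $\sum_{j\notin\mathcal I}\|x_j\|^2\le Et^2$ for some set $\mathcal I$ with $|\mathcal I|\le k$. Then $\mathrm{Screen}(x;t,E,k)$ uses $O((k+E+1)\Lambda)$ nonadaptive measurements. It lists every $j$ with $\|x_j\|\ge t$ and no $j$ with $\|x_j\|\le t/20$, so it lists at most $k+400E$ indices.*
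3. *Suppose $|\mathcal I|\le k$ and*
$$\min_{j\in\mathcal I}\|x_j\|\ge t,\qquad \sum_{j\notin\mathcal I}\|x_j\|^2\le Et^2,\qquad \max_{j\notin\mathcal I}\|x_j\|^2\le Et^2/k. \tag{8}$$
*Then $\mathrm{Search}(x;t,E,k)$ uses $O(k\log\log n+(E+\Lambda)\Lambda)$ measurements. It returns sets with $\mathcal I_0\subseteq\mathcal I\subseteq\mathcal I_0\cup J$ and $|J|=O(E+\Lambda)$.*

The third is the basis of Step 1. Whichever outliers remain in the sample, every inlier has a small score, while the farthest outlier has a large score unless it is close to the subspace.

**Lemma III.3.** *Assume $\theta\le1-\varepsilon$ and (a1)–(a3), and let $A$ be admissible.*

1. *Every $j\notin\mathcal I$ has $\|W_AX_j\|^2\le(1+4\xi)s_0\le6\ell$. Also $\sum_{j\notin\mathcal I}\|W_AX_j\|^2\le6r$.*
2. *If $j\in[n]$ has $d_j\ge\max_{i\in A}d_i$ and $d_j\ge(1+\varepsilon/2)d_0$, then $\|W_AX_j\|^2\ge(1+36\xi)s_0$.*

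The fourth shows that a sample without distant outliers is good enough for Step 2.

**Lemma III.4.** *Assume the hypotheses of Theorem II.1 and (a1)–(a3). Let $A$ be admissible with*

$$\max_{i\in A}d_i<(1+\varepsilon/2)d_0. \tag{9}$$

*Then the vectors $x_j=RX_j$ satisfy (8). If the calls to Norm succeed, the test of Step 2 holds exactly for the outliers.*

*Proof of Theorem II.1.* The algorithm makes at most $2n^2$ calls to the routines. So with probability at least $1-\delta$, (a1)–(a3) hold and every call whose hypothesis is met succeeds. Assume this event.

If $A$ is admissible, (a3) gives
$$\sum_{j\in A}\|W_AX_j\|^2=\gamma\operatorname{tr}(W_A^2\Gamma_A)\le2\gamma m.$$
Since $s_0\ge\ell$, the hypothesis of Screen holds with $k=0$. Furthermore,

$$(1+\xi)^2(1+4\xi)<1+20\xi<(1-\xi)^2(1+36\xi). \tag{10}$$

By Lemma III.3, no inlier is deleted, so $A$ stays admissible. If (9) fails, the index maximizing $d_i$ over $A$ is listed and deleted. Thus Step 1 ends with (9), and Lemmas III.4 and III.2 give (C1).

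For (C2), the initial sketch costs $mp=O_\varepsilon(m^2)$. There are at most $|S\cap\mathcal I|\le\gamma/\ell=O_\varepsilon(\Lambda)$ deletions, each costing $m$. Each of the $O_\varepsilon(\Lambda)$ passes spends $O_\varepsilon(m\Lambda^2)$ on Screen and Norm. Step 2 costs $O_\varepsilon(k\log\log n+(E+\Lambda)\Lambda)$. These sum to (4). ∎

*Proof of Corollary II.1.* In the first round measure $X_S$, at cost $m|S|$, and run Step 1 offline. By (14) in the Appendix, each inlier has $\|RX_j\|\le9\nu/\varepsilon\le t/20$. A single call to $\mathrm{Screen}((RX_j)_j;t,E,k)$ therefore returns $\mathcal I$. ∎

## IV. DISCUSSION

The factor $r$ between the two regimes has a geometric cause. When $\tau\sigma$ is small, the noise can tilt the apparent subspace until it contains an outlier. That column then has no residual and is revealed only by its leverage, which must be detected against a total inlier leverage of $r$.

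Several gaps remain. We do not prove that the additive term $(r+\Lambda^3)^2$ or the factor $\log\log n$ in (4) is necessary. Condition (s2) attains the constant in $\rho^*$ only as $\theta,\varepsilon\to0$, and we have not located the exact boundary between the regimes. The lower bounds concern adversarial noise, and (6) uses zero inlier columns, which Definition II.1 allows. We do not treat the missing-data model of [1].

## V. APPENDIX

### A. Proof of Lemma III.1

We use the following standard bound [18, Corollary 5.35]. An $a\times b$ matrix with i.i.d. $\mathcal N(0,1/a)$ entries has all singular values in $1\pm(\sqrt b+u)/\sqrt a$ with probability at least $1-2e^{-u^2/2}$.

Apply this to $\Phi$ on each of the $n$ spaces $\operatorname{span}(\mathcal L,C_j,N_j)$. With probability at least $1-\delta/6$, we get $(1-\xi)\|x\|\le\|\Phi x\|\le\|x\|$ on all of them. This implies (a1).

Condition (a2) is immediate if $\gamma=1$. Otherwise $\gamma n\ge\gamma/\ell=K\log(r/\delta)$, and by Bernstein's inequality each cardinality bound fails with probability at most $e^{-\xi^2\gamma/(3\ell)}$. The rows of $V$ in $\mathcal I$ vanish, so $V_B^TV_B=V_S^TV_S$. This is a sum of independent positive semidefinite matrices of norm at most $\ell$, with mean $\gamma I$. By the matrix Chernoff bound [19], its least eigenvalue is below $(1-\xi)\gamma$ with probability at most $re^{-\xi^2\gamma/(2\ell)}$. The three probabilities total at most $\delta/6$.

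For (a3), condition on $\Phi$ and on $S$ satisfying (a2). For every admissible $A$, the rows of $X_A$, padded with zeros, lie in the span of the rows of $X_B$ and the vectors $e_j$ with $j\in S\cap\mathcal I$. This single space has dimension at most $m+\gamma/\ell\le2m$. With probability at least $1-\delta/6$, the map $G^T$ preserves squared norms on it within a factor $1\pm\xi$. ∎

### B. Proof of Lemma III.2

Below, $g$ and $g_j$ denote fresh independent standard Gaussian vectors.

*Norm.* Return the root mean square of $O(\Lambda/\xi^2)$ values $\langle g,x\rangle$. The guarantee is the chi-square tail bound.

*Screen.* Hash the indices uniformly into $\lceil10k+400E\rceil$ buckets, and measure $\sum_j\langle g_j,x_j\rangle$ over each bucket. Give $j$ a vote if its bucket's value has magnitude at least $t/4$.

If $\|x_j\|\ge t$, that value is centered Gaussian with variance at least $t^2$, so a vote has probability at least $0.8$. Now let $\|x_j\|\le t/20$. The bucket meets $\mathcal I\setminus\{j\}$ with probability at most $0.1$. Its remaining members, including $j$, have expected energy at most $2t^2/400$. By Chebyshev's inequality, a vote has probability at most $0.1+0.08$. A majority over $O(\Lambda)$ repetitions gives the claim.

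*Search.* We use [14, Lemma 3.3]: there is a constant $c_*$ such that, if $z\in\mathbb R^n$ has $|z_j|\ge c_*\|z_{[n]\setminus\{j\}}\|$, then $O(\log\log n)$ adaptive measurements find $j$ with probability at least $1/2$.

Let $c_1=1/(160c_*^2)$, and let $c_2\ge\max\{12,1/c_1\}$ be a large constant. We maintain an upper bound $h$ on $|\mathcal I\setminus\mathcal I_0|$, starting with $h=k$ and $\mathcal I_0=\emptyset$. While $h>c_2(E+\Lambda)$, perform the following phase.

1. Hash the indices outside $\mathcal I_0$ into $\lceil100h\rceil$ buckets.
2. In each bucket, run the routine of [14] on $z_j=\langle g_j,x_j\rangle$ to obtain at most one candidate.
3. For each candidate $j$, take $b=\lceil c_2\Lambda E/k\rceil$ measurements $\langle g,x_j\rangle$. Add $j$ to $\mathcal I_0$ if their mean square is at least $t^2/4$.
4. Replace $h$ by $127h/128$.

Finally, obtain $J$ by applying Screen to the remaining indices with parameters $t,E,h$. The phases use $O(k)$ buckets in total, so the measurement count and the size of $J$ are as claimed.

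If a phase runs, then $k/E>12$. By (8), a candidate outside $\mathcal I$ is added with probability at most
$$\Pr\{\chi_b^2\ge bk/(4E)\}\le2^{b/2}e^{-bk/(16E)}\le e^{-c_2\Lambda/32}.$$

It remains to show that $h$ stays a valid bound. We may suppose that at least $h/2$ members of $\mathcal I$ remain. Hash the other indices first, and call a bucket *loud* if their energy in it exceeds $c_1t^2$. At most $E/c_1\le h$ buckets are loud.

Now place the remaining members of $\mathcal I$ one at a time. Each lands in a loud bucket, or with an earlier member, with conditional probability at most $1/50$. Except with probability $e^{-\Omega(h)}$, this happens at most $h/16$ times. Each occurrence spoils at most two members. Hence at least $h/4$ members are alone in buckets that are not loud.

For such a member $j$, we have $|z_j|\ge t/4$ with probability at least $0.8$. The rest of $z$ in its bucket has norm at most $t/(4c_*)$ with probability at least $0.9$, by Markov's inequality. Once $j$ is a candidate, it is added with probability at least $3/16$, by the Paley–Zygmund inequality. So these members are added independently, each with probability at least $0.7\cdot\frac12\cdot\frac3{16}>\frac1{16}$.

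Thus at least $h/128$ members are added, except with probability $e^{-\Omega(h)}$. For large $c_2$, a union bound over phases and candidates finishes the proof. ∎

### C. Proof of Lemma III.3

Direct calculation gives
$$q=\frac{2\theta+(1+\theta)\nu}{1-\theta}\ge\nu,\qquad q^2=\theta d_0^2+\nu^2-\theta.$$
Consequently

$$\begin{gathered}d_0\le4\nu/\varepsilon,\qquad n\le\lambda\le8n/\varepsilon,\qquad s_0=\ell+(1+\nu)^2/\lambda\in[\ell,3\ell],\\ \frac{\nu^2-\theta+\ell\lambda}{d_0^2}=\frac q{d_0}-\theta=\frac{(1-\theta)(\theta+\nu)}{1+\theta+2\nu}\ge\frac\varepsilon3.\end{gathered} \tag{11}$$

Let $s(x)=x^T(\Gamma_A+\lambda I)^{-1}x$. By (a3),
$$s(x)/(1+\xi)\le\|W_Ax\|^2\le s(x)/(1-\xi).$$

*Inliers.* The minimum-norm solution of a linear system gives
$$s(x)=\min\{\|a\|^2+\|e\|^2/\lambda:\ x=\gamma^{-1/2}X_Aa+e\}.$$
Set $H=\gamma^{1/2}V_B(V_B^TV_B)^{-1}V^T$. By (a1) and (a2),

$$\tilde L=\gamma^{-1/2}(X_B-\tilde N_B)H,\qquad H^TH\preceq\frac{VV^T}{1-\xi},\qquad \|\gamma^{-1/2}\tilde N_B\|_F^2\le(1+\xi)n. \tag{12}$$

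For $j\notin\mathcal I$, take $a=H_j$, padded with zeros, and $e=\tilde N_j-\gamma^{-1/2}\tilde N_BH_j$. Since $\|H_j\|^2\le\ell/(1-\xi)$,
$$s(X_j)\le\frac{1+\xi}{1-\xi}\Big(\ell+\frac{(1+\nu)^2}\lambda\Big)=\frac{1+\xi}{1-\xi}s_0.$$
Using $\|H\|_F^2\le r/(1-\xi)$ and $\|\tilde N_BH\|_F\le\|\tilde N_B\|_F\|H\|$, the same choices give
$$\sum_{j\notin\mathcal I}s(X_j)\le\frac{1+\xi}{1-\xi}\Big(r+\frac{4n}\lambda\Big).$$
Part 1 follows from (11) and $(1+\xi)/(1-\xi)^2\le1+4\xi$.

*The farthest column.* Let $u$ be the unit vector orthogonal to $\tilde{\mathcal L}$ with $\langle u,X_j\rangle=d_j$. By Cauchy–Schwarz,
$$s(X_j)\ge d_j^2/(u^T\Gamma_Au+\lambda).$$
Inliers have $d_i\le1$, and outliers in $A$ have $d_i\le d_j$. Since $d_j\ge1$, (a2) gives
$$u^T\Gamma_Au\le(1+\xi)n+(\theta+\xi)(d_j^2-1)/\ell.$$
We have $d_j\ge\nu$ and $(d_0/d_j)^2\le(1+\varepsilon/2)^{-2}\le1-\varepsilon/2$. So (11) yields
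$$\frac{\ell}{s(X_j)}\le\theta+\frac{\nu^2-\theta+\ell\lambda}{d_j^2}+2\xi\le\frac q{d_0}-\frac{\varepsilon^2}6+2\xi\le(1-38\xi)\frac q{d_0}.$$
Hence $\|W_AX_j\|^2\ge s_0/[(1+\xi)(1-38\xi)]\ge(1+36\xi)s_0$. ∎

### D. Proof of Lemma III.4

Both (s1) and (s2) imply $\rho\ge2(1+\varepsilon)$. By (a1), every $j\in\mathcal I$ therefore has
$$d_j\ge(1-\xi)\operatorname{dist}(C_j,\mathcal L)-1\ge\tfrac12\operatorname{dist}(C_j,\mathcal L)\ge\rho/2\ge1+\varepsilon.$$

**Case (s2).** Here $\rho\ge(1+\varepsilon)(d_0+1)$, so every outlier has $d_j\ge(1+\varepsilon/2)d_0$. Thus (9) forces $A=B$. Part 2 of Lemma III.3 now applies to every outlier, and by (10) the test (2) is correct for all $j$.

Since $A=B$, every unit vector $u\perp\tilde{\mathcal L}$ has $u^T\Gamma_Au\le(1+\xi)n$. So for $j\in\mathcal I$,
$$\|W_AX_j\|^2\ge\frac{d_j^2}{(1+\xi)((1+\xi)n+\lambda)}\ge\frac{\varepsilon\rho^2}{40n}=t^2.$$
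The other parts of (8) follow from Lemma III.3, because $Et^2=6r$ and $\ell\le1/k$.

**Case (s1).** By (9) and (11), $d_i\le6\nu/\varepsilon$ on $A$. With (a2), this gives
$$\gamma^{-1}\sum_{i\in A}d_i^2\le(1+\xi)n+\frac{36\nu^2}{\varepsilon^2\ell}\le\frac{38n}{\varepsilon^2}.$$
Let $P$ project onto $\tilde{\mathcal L}^\perp$. Optimality of the truncated SVD gives $\|RY_A\|_F\le\|PY_A\|_F$. Applying (a3) on both sides,
$$\|\gamma^{-1/2}RX_B\|_F^2\le\operatorname{tr}(R\Gamma_A)\le\frac{1+\xi}{1-\xi}\operatorname{tr}(P\Gamma_A)\le\frac{39n}{\varepsilon^2}.$$
By (12),

$$\|R\tilde L\|_F\le8\sqrt n/\varepsilon. \tag{13}$$

Since $\tilde L_j=\tilde LVV^Te_j$, we also have $\|R\tilde L_j\|\le8\nu/\varepsilon$. Adding the noise,

$$\sum_{j\notin\mathcal I}\|RX_j\|^2\le81n/\varepsilon^2=Et^2,\qquad \max_{j\notin\mathcal I}\|RX_j\|\le9\nu/\varepsilon. \tag{14}$$

As $\nu^2\le n/k$, this proves the last two parts of (8).

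The projectors $R$ and $P$ have equal rank. So (13), (a1) and (s1) give
$$\|R-P\|=\|R(I-P)\|\le\frac{\|R\tilde L\|}{\sigma_r(\tilde L)}\le\frac{9\sqrt n}{\varepsilon\sigma}\le\xi\tau.$$
Thus $\big|\|RX_j\|-d_j\big|\le\xi\tau\|X_j\|$ for every $j$.

For an inlier, it follows that
$$\mathrm{Norm}(RX_j)\le(1+\xi)(1+\xi\tau\|X_j\|)\le1+\xi+2\xi\tau\,\mathrm{Norm}(X_j),$$
so (3) fails.

For an outlier, (m4) gives $\tau\|X_j\|\le\operatorname{dist}(C_j,\mathcal L)+1\le3d_j$. Hence $\|RX_j\|\ge(1-3\xi)d_j\ge\rho/3=t$, which completes (8). Moreover,
$$\mathrm{Norm}(RX_j)-2\xi\tau\,\mathrm{Norm}(X_j)\ge(1-11\xi)d_j\ge(1-11\xi)(1+\varepsilon)>1+\xi,$$
so (3) holds. ∎

### E. Proof of Theorem II.2

Put $n_0=n-k$. If $\theta<1$, let $\beta=\sqrt{\ell n_0/(1-\theta)}$, so that $\rho^*=2+2\beta$.

*Sufficiency.* Suppose $M$ has two decompositions in $\mathcal M$, the second marked by primes, with some $j\in\mathcal I'\setminus\mathcal I$. Let $J$ be the set of common inliers and $k'=|\mathcal I'|$. Then $V_J^TV_J\succeq(1-k'\ell)I$. So $L_j=L_Ja$ for some $a$ with $\|a\|^2\le\ell/(1-k'\ell)$. Therefore
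$$\|a\|_1^2\le\frac{\ell(n-k')}{1-k'\ell}\le\beta^2,$$
since the fraction is nondecreasing in $k'$ when $n\ell\ge1$.

The noiseless parts of the two decompositions differ by at most $2$ in each column. Hence
$$\rho\le\|C_j'-L'_Ja\|\le2+2\|a\|_1\le\rho^*.$$

*Necessity.* If $\theta\ge1$, take instead $\beta=\rho$. Thus, whenever the stated condition fails, we have $\rho\le2+2\beta$ and $\beta^2/(n_0+k\beta^2)\le\ell$.

Let $s=\max\{4,2\sigma/\sqrt{n_0}\}$. Choose a unit vector $w\in\operatorname{span}(e_1,e_2)$ with $\langle w,e_1\rangle=2/s$. Define the first two rows of two noiseless matrices as follows.

- $L^0$ has $n_0$ columns $se_1$ followed by $k$ columns $s\beta e_1$. It has no outliers.
- $L^1$ has $n_0$ columns $se_1-2w$. They are followed by $k$ outliers $C_j=s\beta e_1+2w$.

In both matrices, fill rows $3,\dots,r+1$ of the first $n_0$ columns with large multiples of the first $r-1$ nonconstant real Fourier vectors of length $n_0$. These rows are orthogonal to the first two and add at most $r/n_0$ to each leverage. So both matrices have rank $r$ and leverages at most $\ell$. Their $r$th singular values are at least $s\sqrt{n_0}/2\ge\sigma$.

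The vector $w$ is orthogonal to the columns of $L^1$, and $\langle w,C_j\rangle=2+2\beta\ge\rho$. Also $\tau\|C_j\|\le\tau s(1+\beta)\le2+2\beta$. So (m4) holds.

Every column of $L^0-(L^1+C)$ has norm $2$. Hence $M=(L^0+L^1+C)/2$ has two decompositions in $\mathcal M$ with different outlier sets. ∎

### F. Proof of Theorem II.3

Let $\psi(x)=\frac1{1-x}+\frac1{1+x}$. Let $\mathcal D$ be the distribution on $(-1,1)$ with density proportional to $e^{-\psi}$, and let $v$ be its variance.

**Lemma V.1** (A spike in bounded noise). *Let $Z\in\mathbb R^d$ have i.i.d. $\mathcal D$ entries, let $a>0$, and let $J\subseteq[d]$ have $|J|\ge d/2$. Suppose a test with $T$ adaptive measurements accepts $Z$ with probability at least $3/4$. Suppose it accepts $Z\pm ae_j$, for a uniform sign and uniform $j\in J$, with probability at most $\beta<1/4$. Then, for an absolute constant $c'>0$,*
$$T\ge c'd\min\Big\{\frac{\log(1/(4\beta))}{a^2},\ \frac1{a\log(2d)}\Big\}.$$

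*Proof.* We may assume that $1\le T\le d$ and that the measurement vectors are orthonormal. Fix the seed. Let $y=y(z)\in\mathbb R^T$ be the answers on input $z$, and let $Q=Q(y)\in\mathbb R^{d\times T}$ hold the measurement vectors.

*Step 1: shifts along fibers.* Complete $Q(y)$ to an orthonormal basis, measurably in $y$. The map from $z$ to its coordinates in this basis is a norm-preserving bijection. It preserves standard Gaussian measure, because each coordinate is standard Gaussian given the earlier ones. Hence it preserves Lebesgue measure.

If $b(y)$ is Borel with $Q^Tb=0$, then $z\mapsto z+b(y(z))$ is a shear in these coordinates. It therefore preserves both Lebesgue measure and the answers.

*Step 2: spreading the spike.* Put $\alpha=4T/d$. By [17, Lemma 1], there is a diagonal matrix $D$ with entries in $[0,1]$, at most $T/\alpha=d/4$ of them different from $1$, such that the projector $\Pi$ onto the column space of $DQ$ has $\Pi_{ii}\le\alpha$ for all $i$. These conditions are semialgebraic in $(Q,D)$, so $D$ can be chosen as a Borel function of $Q$.

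Let $J'=\{j\in J:D_{jj}=1\}$. Then $|J'|\ge|J|/2\ge d/4$. Set $w_j=aD\Pi e_j$ for $j\in J'$, and $w_j=ae_j$ otherwise. In both cases $Q^Tw_j=aQ^Te_j$. Since $|\Pi_{ij}|\le\alpha$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}$, for every $i$ we have

$$|w_j(i)|\le a\alpha\quad(j\in J'),\qquad \sum_{j\in J'}w_j(i)^2\le a^2\alpha. \tag{15}$$

Let $f$ be the density of $Z$ and $\mathcal A$ the acceptance region. Step 1, with $b=\pm(ae_j-w_j)$, gives

$$\Pr\{Z\pm ae_j\in\mathcal A\}=\int_{\mathcal A}f\big(z\mp w_j(y(z))\big)\,dz. \tag{16}$$

*Step 3: comparing densities.* We have $\Pr\{1-|Z_i|<u\}=O(e^{-1/u})$ and $\mathbb E(1-|Z_i|)^{-3}<\infty$. So for suitable absolute constants $c_3,c_4$, the set
$$\mathcal G=\Big\{z:\ \min_i(1-|z_i|)\ge\frac{c_3}{\log(2d)},\quad \sum_i(1-|z_i|)^{-3}\le c_4d\Big\}$$
has probability at least $3/4$.

If $a\alpha>c_3/(2\log(2d))$, the lemma holds. Otherwise $|w_j(i)|\le(1-|z_i|)/2$ for $z\in\mathcal G$ and $j\in J'$. Since $\psi''(x)\le4(1-|x|)^{-3}$, the AM–GM inequality and Taylor's theorem give
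$$\frac{f(z+w_j)+f(z-w_j)}2\ge f(z)\exp\Big(-16\sum_i\frac{w_j(i)^2}{(1-|z_i|)^3}\Big).$$
By (15), the exponent has average at least $-64c_4a^2\alpha$ over $j\in J'$.

Average (16) over the sign and over $j\in J$. Inside the integral, restrict to $z\in\mathcal G$ and $j\in J'$, and apply Jensen's inequality. Finally, average over the seed. This gives
$$\beta\ge\tfrac12e^{-64c_4a^2\alpha}\Pr\{Z\in\mathcal A\cap\mathcal G\}\ge\tfrac14e^{-256c_4a^2T/d}.\qquad∎$$

*1) The second term of (6).* Fix $L$ satisfying (m1) and supported on the first $r$ rows and first $\lceil n/2\rceil$ columns; scaled Fourier rows will do. Call the other $n'=\lfloor n/2\rfloor$ columns *free*. Note that $k<1/\ell\le n'/2$.

Let $h=\lceil\Lambda^4\rceil$. In the block formed by rows $r+1,\dots,r+h$ and the free columns, place the noise $Z/\sqrt h$, where $Z$ has i.i.d. $\mathcal D$ entries. Adding at most $k$ spikes $\pm\rho$, in distinct columns of this block, gives a member of $\mathcal M$.

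Choose an ordered list of $k$ such spikes uniformly. The $k$ events "the output consists of all spike columns except the $i$th" are disjoint, equally likely, and all errors. So for some value of the first $k-1$ spikes, the procedure outputs exactly their columns with conditional probability at most $\delta/k$. Without the last spike, it gives that output with probability at least $1-\delta$.

Apply Lemma V.1 with $d=hn'$, $a=\rho\sqrt h$ and $\beta=\delta/k$, taking $J$ to be the entries in the unused columns. Since $\log(2d)=O(\Lambda)$ and $k/\delta\ge16$,
$$T=\Omega\Big(\min\Big\{\frac n{\rho^2}\log\frac k\delta,\ \frac{n\Lambda}\rho\Big\}\Big)=\Omega\Big(\frac n{\rho^2}\log\frac k\delta\Big).$$

*2) The first term of (6).* Keep $L$ and suppose $T\le k$. Put the entries of $sz$, with $z\sim\mathcal N(0,I_k)$, in row $r+1$ of $k$ fixed free columns, and let $s\to\infty$.

Let $\mathcal E$ be the event that all $k$ columns are reported, and let $F_j=\{|z_j|\le1/s\}$. On $F_j$, column $j$ is a noisy zero inlier. Hence $\Pr(\mathcal E)\ge1-\delta-o(1)$ and $\Pr(\mathcal E\mid F_j)\le\delta+o(1)$.

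Take the measurements of $z$ to be orthonormal. Given the seed and the answers, $z_j\sim\mathcal N(\bar z_j,1-\alpha_j)$, where $\sum_j\alpha_j=T$ and $\mathbb E\sum_j\bar z_j^2=T$. If $\alpha_j\le1/2$, this density is at least $(2\pi)^{-1/2}e^{-(x-\bar z_j)^2}$. Therefore
$$\frac{\Pr(F_j\mid\text{seed, answers})}{\Pr(F_j)}\ge1-2\bar z_j^2-2\alpha_j-2/s^2.$$
This inequality also holds, trivially, when $\alpha_j>1/2$. Integrate it over $\mathcal E$ and average over $j$ to get $\delta\ge1-\delta-4T/k-o(1)$. Thus $T\ge k/5$.

*3) Proof of (7).* By Theorem II.2, a successful procedure exists only if $\rho>\rho^*\ge\sqrt r$.

Let $Z\in\mathbb R^{r\times n}$ have i.i.d. $\mathcal D$ entries, and pad its columns with zeros to length $n_1$. Put $s=\max\{1,2\sigma/\sqrt{vn}\}$. For small $c$ we have $\tau s\le1/3$. We compare the matrices
$$sZ\qquad\text{and}\qquad s(Z\pm2\rho\,e_ie_j^T),\quad i\in[r],\ j\in[n].$$

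By [18, Theorem 5.39], $\sigma_r(Z)\ge\sqrt v\,(\sqrt n-O(\sqrt r)-u)$ with probability at least $1-2e^{-\Omega(u^2)}$. Since $n\ge K_0\max\{r,\Lambda\}$, we have $\sigma_r(Z)^2\ge vn/2$ with probability at least $1-\delta$.

On this event, the squared singular value stays above $vn/2-r\ge vn/4$ when any one column is zeroed. In either case all leverages are at most $4r/(vn)\le\ell$. In particular, $sZ$ belongs to $\mathcal M$ with no outliers and no noise.

On the same event, the spiked matrix belongs to $\mathcal M$ with $\mathcal I=\{j\}$. To see this, let $C_j$ be its $j$th column, with $L_j=N_j=0$. For $l\ne j$ set
$$L_l=sZ_l+Z_{il}e_{r+1},\qquad N_l=-Z_{il}e_{r+1}.$$
The row space of $L$ is that of $Z$ with column $j$ zeroed, and $\sigma_r(L)\ge s\sqrt{vn}/2\ge\sigma$. So (m1)–(m3) hold.

The vector $e_{r+1}-e_i/s$ is orthogonal to $\mathcal L$ and has norm at most $\sqrt2$. Hence
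$$\operatorname{dist}(C_j,\mathcal L)\ge(2\rho-1)/\sqrt2\ge\rho,\qquad \tau\|C_j\|\le\tau s(2\rho+\sqrt r)\le\rho,$$
which is (m4).

Accept when the output is empty. The unspiked matrix is accepted with probability at least $1-2\delta$, and the spiked one with probability at most $2\delta$. Apply Lemma V.1 with $d=rn$, $a=2\rho$, $\beta=2\delta$ and $J=[d]$. Since $\log(1/(8\delta))\ge\frac14\log(1/\delta)$ and $\log(2rn)=O(\log n)$, this gives (7). ∎
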